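# A Short Proof That the Number of Connected Components Can Be Estimated with Node Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalemaj, Raskhodnikova, Smith, and Tsourakakis (PODS 2023) showed that the number of connected components of an $n$-node graph can be estimated in polynomial time, under $\varepsilon$-node-differential privacy, with additive error $\Delta^*\cdot\widetilde O(\ln\ln n/\varepsilon)$. Here $\Delta^*$ is the least maximum degree of a spanning forest. Their proof relies on the ellipsoid method, a separation oracle for the forest polytope, and the Generalized Exponential Mechanism.

We give a short proof that needs none of these tools. Its only outside ingredient is Kruskal's algorithm. We compute Lipschitz underestimates of the size of a spanning forest by repeatedly penalizing high-degree vertices, and release the largest of their noisy values. The released value has an explicit distribution function, from which both privacy and accuracy can be read off. The error is $O(\Delta^*\ln\ln n/\varepsilon)$ with probability $1-O(1/\ln n)$.

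## 1 Introduction

The number of connected components tells an analyst how many separate groups a network contains. When the nodes are people, even this one number can reveal something about an individual. Node-differential privacy [DMNS06, BBDS13, KNRS13, CZ13] limits such leaks by requiring that the output distribution barely change when one person and all of their relationships are removed.

*Instance-based accuracy.* A single new node can merge all components, so a useful error bound has to depend on the input. Kalemaj, Raskhodnikova, Smith, and Tsourakakis [KRST23] proved that the error can be made small on every graph that has a spanning forest of low degree. The purpose of this paper is to give a simpler proof of their theorem.

*Background on Lipschitz extensions.* Both proofs replace the statistic by less sensitive functions that agree with it on well-behaved graphs.

**Definition 1.1 (Node-neighbors; Lipschitz functions).** Graphs $G$ and $G'$ are *node-neighbors* if deleting a single vertex, with its edges, turns one into the other. A real-valued function $h$ on graphs is *$\Delta$-Lipschitz* if $|h(G)-h(G')|\le\Delta$ for all node-neighbors $G,G'$.

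This approach poses two problems. One must evaluate such a function efficiently for each $\Delta$. One must also obtain the accuracy of the best $\Delta$, although the best $\Delta$ is itself private.

### 1.1 Our Results

All graphs are finite, simple, and undirected.

**Definition 1.2 (Node-privacy).** An algorithm $\mathcal A$ is *$\varepsilon$-node-private* if $\Pr[\mathcal A(G)\in S]\le e^{\varepsilon}\Pr[\mathcal A(G')\in S]$ whenever $G,G'$ are node-neighbors and $S$ is a measurable set of outputs.

An $n$-node graph with $f_{\rm cc}(G)$ components has $f_{\rm sf}(G)=n-f_{\rm cc}(G)$ edges in each spanning forest. Following [KRST23], we state the result for $f_{\rm sf}$.

**Theorem 1.3 (Private estimation of the size of a spanning forest).** *There is a polynomial-time algorithm $\mathcal A$ that takes a graph $G$ and any $\varepsilon>0$, is $\varepsilon$-node-private, and has the following guarantee. Suppose $G$ has $n$ nodes and at least one edge, and let $\Delta^*$ be the least maximum degree of a spanning forest of $G$. Then, with probability $1-O(1/\ln n)$,*
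$$|\mathcal A(G)-f_{\rm sf}(G)|\le \Delta^*\cdot O\!\left(\frac{\ln\ln n}{\varepsilon}\right).$$
*The implied constants are absolute.*

This implies the main theorem of [KRST23], their Theorem 1.3. As a by-product, it removes a factor $\ln\ln\ln n$ from the bound proved there. Section 2 and Remark 3.5 specify how running time is counted.

The proof consists of one lemma for each of the two problems above.

| Problem | In [KRST23] | Here |
|---|---|---|
| Evaluating the extension | A linear program with exponentially many constraints, the separation oracle of [PW83], and the ellipsoid method | Repeated calls to Kruskal's algorithm, analyzed by one inequality (Lemma 3.2) |
| Adapting to $\Delta^*$ | The Generalized Exponential Mechanism (GEM) [RS16], followed by the Laplace mechanism | One noisy maximum, analyzed by one integral (Lemma 3.4) |

The tools in the middle column are imported without proof in [KRST23]. Both of our lemmas are proved in full.

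### 1.2 Prior Work on Lipschitz Extensions and Private Selection

The closest work is [KRST23]. We take from it the passage to $f_{\rm sf}$ and the plan of using Lipschitz underestimates that are exact when a low-degree spanning forest exists. The function that we approximate is their extension in dual form (Remark 3.3). Lipschitz extensions entered node privacy through [BBDS13, KNRS13, CZ13]. A recent greedy extension [ASSSU26] also avoids linear programming, but it concerns sums of edge weights and is exact under a bound on the maximum degree of the whole graph.

Controlling the degrees of a tree by repeatedly adjusting vertex penalties is due to Held and Karp [HK71]. Könemann and Ravi [KR02] used such penalties for degree-bounded spanning trees. Our convergence argument is the standard analysis of the projected subgradient method [Sho85].

Scales that are powers of two, each with a proportional downward shift, appear in GEM [RS16]. Releasing the largest shifted noisy underestimate is the Race-to-the-Top mechanism of Dong et al. [DFYTM22]. That mechanism splits the privacy budget among the scales and loses a logarithmic factor. Their journal version gives a second mechanism with a doubly logarithmic loss.

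Avoiding such a split by sharing randomness is the idea behind the sparse vector technique [DNRRV09] and private selection from private candidates [LT19, CLNSS23, GKK+25]. For candidates of unequal sensitivity, see [ALMW25]. Lemma 3.4 is a variant of these methods, chosen for its short analysis. Its distribution function has the same shape as that of Liu and Talwar's maximum over a geometric number of trials [LT19], and Durfee [Dur23] uses related closed forms for the sparse vector technique with Gumbel noise.

## 2 Preliminaries

A *forest* of $G=(V,E)$ is any acyclic set $F\subseteq E$, possibly empty. It is *spanning* if $|F|=f_{\rm sf}(G)$, which is the largest possible size. A *spanning $\Delta$-forest* is a spanning forest with $\deg_F(v)\le\Delta$ for all $v$.

**Theorem 2.1 (Kruskal's algorithm [Kru56, Edm71]).** *Given real edge weights, scan the edges of positive weight from heaviest to lightest, and keep each edge that closes no cycle. The result is a forest of maximum weight.*

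The distribution $\mathrm{Lap}(1/a)$ has density $\frac a2e^{-a|z|}$, so a sample $Z$ satisfies $\Pr[|Z|>x]=e^{-ax}$ for $x\ge0$. A sample $X\sim\mathrm{Exp}(1)$ satisfies $\Pr[X\ge x]=e^{-x}$ for $x\ge0$.

As in [KRST23], continuous noise is sampled and manipulated exactly. Running time is measured in terms of the input length and the number of digits in the integer part of a Laplace sample, which the Laplace mechanism itself must write down. In particular, our expected running time is polynomial in the input length.

## 3 A Lipschitz Extension from Fractional Node Deletion

This section contains the whole proof of Theorem 1.3. McShane's extension formula [McS34] suggests minimizing $f_{\rm sf}(G-S)+\Delta|S|$ over vertex sets $S$; a variant appears in [KRST23, Appendix A]. We make this minimization convex by allowing a fraction $y_v$ of each vertex $v$ to be deleted.

**Definition 3.1 (Fractional node deletion).** Fix an integer $\Delta\ge1$. For a forest $F$ of $G=(V,E)$ and a vector $y\in[0,1]^V$, let
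$$L(F,y)=\Delta\sum_{v\in V}y_v+\sum_{uv\in F}(1-y_u-y_v)=|F|+\sum_{v\in V}y_v\big(\Delta-\deg_F(v)\big).\tag{1}$$
Define
$$\varphi_G(y)=\max_F L(F,y),\qquad f_\Delta(G)=\min_{y\in[0,1]^V}\varphi_G(y).$$

Algorithm 1 is the main algorithm. It calls Algorithm 2, which computes an approximation $q_\Delta$ of $f_\Delta$.

---

**Algorithm 1: Private Size of a Spanning Forest**

**Input:** An $n$-node graph $G$ and $\varepsilon>0$. Let $a=\varepsilon/4$.

1. Draw $Z\sim\mathrm{Lap}(1/a)$. Set $\tilde n=n+Z$ and $k=\lceil 2\log_2(2+|\tilde n|)\rceil$.
2. Draw independent $X_0,X_1,\dots,X_k\sim\mathrm{Exp}(1)$ and set
$$Y=\max_{1\le j\le k}\left(q_{2^j}(G)+\frac{2^{j+1}}{a}\ln\frac{X_0}{k^2X_j}\right).$$
3. Return $\max\{0,Y\}$.

---

**Algorithm 2: Computing $q_\Delta(G)$**

**Input:** An $n$-node graph $G$ and an integer $\Delta\ge1$.

1. If $\Delta\ge n$, return $f_{\rm sf}(G)$.
2. Start from $y=0$ and repeat $n^4$ times:
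   - Find a maximum-weight forest $F$ for the weights $1-y_u-y_v$, breaking ties by a fixed rule. Record $L(F,y)=\varphi_G(y)$.
   - Add $(\deg_F(v)-\Delta)/n^3$ to each $y_v$ and clip the result to $[0,1]$.
3. Return the smallest recorded value.

---

**Lemma 3.2 (Properties of the extension).** *For every integer $\Delta\ge1$:*

1. *$q_\Delta(G)\le f_{\rm sf}(G)$ for all $G$, with equality if $G$ has a spanning $\Delta$-forest.*
2. *$q_\Delta$ is $2\Delta$-Lipschitz.*
3. *Algorithm 2 runs in polynomial time.*

**Remark 3.3.** By linear programming duality and Edmonds's description of the forest polytope [Edm71], $f_\Delta$ equals the extension defined in [KRST23]. We do not use this fact.

*Proof of Lemma 3.2.* **Item 1.** We have $\varphi_G(0)=f_{\rm sf}(G)$. Algorithm 2 returns the minimum of $\varphi_G$ over a set of points that includes $0$. Hence
$$f_\Delta(G)\le q_\Delta(G)\le f_{\rm sf}(G).\tag{2}$$
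If $F$ is a spanning $\Delta$-forest, the second expression in (1) gives $L(F,y)\ge|F|=f_{\rm sf}(G)$ for every $y$. In that case all three quantities in (2) are equal.

**Item 2.** We first show that $f_\Delta$ is $\Delta$-Lipschitz. Let $G=G'-v$, and write a vector on $V(G')$ as $(y,y_v)$. Every forest of $G$ is a forest of $G'$, so $\varphi_{G'}(y,y_v)\ge\varphi_G(y)$. When $y_v=1$, the edges at $v$ have nonpositive weight and can be dropped, so $\varphi_{G'}(y,1)=\varphi_G(y)+\Delta$. Taking minima,
$$f_\Delta(G)\le f_\Delta(G')\le f_\Delta(G)+\Delta.\tag{3}$$

Next we show that $q_\Delta(G)\le f_\Delta(G)+1$ for every $G$. If $\Delta\ge n$, every spanning forest is a spanning $\Delta$-forest, so equality holds in (2). Let $\Delta<n$, and suppose for contradiction that every recorded value exceeds $f_\Delta(G)+1$.

Let $y^*$ minimize $\varphi_G$. Consider a round that starts at $y$, finds the forest $F$, and ends at $y^+$. Put $g_v=\Delta-\deg_F(v)$. Then $|g_v|\le n$, so $\|g\|_2^2\le n^3$. By (1),
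$$\langle g,y-y^*\rangle=L(F,y)-L(F,y^*)\ge\varphi_G(y)-f_\Delta(G)>1.$$
Clipping moves no coordinate farther from $y^*$, so
$$\|y^+-y^*\|_2^2\le\|y-y^*\|_2^2-\frac{2\langle g,y-y^*\rangle}{n^3}+\frac{\|g\|_2^2}{n^6}<\|y-y^*\|_2^2-\frac1{n^3}.$$
The squared distance to $y^*$ starts at $\|y^*\|_2^2\le n$. After $n^4$ rounds it would be negative, a contradiction.

Thus $0\le q_\Delta-f_\Delta\le1$ on all graphs. By (3), the values of $q_\Delta$ on node-neighbors differ by at most $\Delta+1\le2\Delta$.

**Item 3.** Each round is one application of Theorem 2.1. Every $y_v$ remains a multiple of $n^{-3}$ in $[0,1]$, so all numbers in the loop have $O(\log n)$ bits. ∎

### 3.1 From the Extensions to a Private Estimate

The next lemma analyzes Step 2 of Algorithm 1 for a fixed $k$. Because all terms share $X_0$, the privacy loss does not grow with $k$.

**Lemma 3.4 (Noisy maximum with shared noise).** *Fix $a,b_1,\dots,b_k>0$, and let $h_j$ be $(ab_j)$-Lipschitz for $j=1,\dots,k$. For independent $X_0,\dots,X_k\sim\mathrm{Exp}(1)$, let*
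$$Y=\max_{1\le j\le k}\left(h_j(G)+b_j\ln\frac{X_0}{k^2X_j}\right).$$

1. *$Y$ has a density $p_G$, and $p_{G'}\le e^{3a}p_G$ pointwise for all node-neighbors $G,G'$.*
2. *For each $i\in\{1,\dots,k\}$, with probability at least $1-2/k$,*
$$h_i(G)-3b_i\ln k\le Y\le\max_j h_j(G).$$

*Proof.* Let $w_j(t)=k^{-2}e^{(h_j(G)-t)/b_j}$ and $W(t)=\sum_jw_j(t)$. We have $Y\le t$ exactly when $X_j\ge X_0w_j(t)$ for all $j\ge1$. Given $X_0=x$, this has probability $e^{-xW(t)}$. Therefore
$$\Pr[Y\le t]=\int_0^\infty e^{-x}e^{-xW(t)}\,dx=\frac1{1+W(t)}.\tag{4}$$

Differentiating (4) gives
$$p_G(t)=\frac{\sum_jw_j(t)/b_j}{\big(1+\sum_jw_j(t)\big)^2}.$$
Replacing $G$ by a node-neighbor multiplies each $w_j(t)$ by a factor in $[e^{-a},e^a]$. The numerator is then multiplied by at most $e^a$, and the denominator by at least $e^{-2a}$. This proves Item 1.

At $t=\max_jh_j(G)$ we have $W(t)\le1/k$, so (4) gives $\Pr[Y>t]\le1/k$. At $t=h_i(G)-3b_i\ln k$ we have $W(t)\ge w_i(t)=k$, so (4) gives $\Pr[Y\le t]\le1/k$. This proves Item 2. ∎

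*Proof of Theorem 1.3.* Let $\mathcal A$ be Algorithm 1. By Item 2 of Lemma 3.2, for each value of $\tilde n$ we may apply Lemma 3.4 with $h_j=q_{2^j}$ and $b_j=2^{j+1}/a$.

**Privacy.** The joint density of $(\tilde n,Y)$ is $\frac a2e^{-a|\tilde n-n|}$ times the conditional density of $Y$ given $\tilde n$. Between node-neighbors, these change by factors of at most $e^a$ and $e^{3a}$, respectively. Since $4a=\varepsilon$, the pair $(\tilde n,Y)$ is $\varepsilon$-node-private, and so is every function of it.

**Running time.** Algorithm 2 enters its loop only when $2^j<n$, so there are at most $n^4\log_2n$ rounds in total on every run. The remaining work is one computation of $f_{\rm sf}(G)$ and $O(k)$ operations. The number $k$ is linear in the number of digits of $\lfloor|\tilde n|\rfloor$, and $\mathbb E[k]\le1+2\log_2(2+n+4/\varepsilon)$ by concavity of the logarithm.

**Accuracy.** Condition on a value of $\tilde n$ for which $k\ge\log_2n$. Let $i$ be the least positive integer with $2^i\ge\Delta^*$. Since $1\le\Delta^*<n$, we have $i\le k$ and $2^i\le2\Delta^*$. Item 1 of Lemma 3.2 gives $h_i(G)=\max_jh_j(G)=f_{\rm sf}(G)$. By Item 2 of Lemma 3.4, and because $\mathcal A(G)=\max\{0,Y\}$, with probability at least $1-2/\log_2n$ we have
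$$0\le f_{\rm sf}(G)-\mathcal A(G)\le\min\left\{n,\ \frac{48\,\Delta^*\ln k}{\varepsilon}\right\}.\tag{5}$$

It remains to control $k$. We may assume $n\ge16$. If $k<\log_2n$, then $|n+Z|<\sqrt n$. This places $Z$ in an interval of length $2\sqrt n$ on which its density is $\frac a2e^{-a|z|}\le1/|z|\le2/n$. Hence $k\ge\log_2n$ except with probability at most $4/\sqrt n$.

If $\varepsilon\le1/n$, then (5) already bounds the error by $n\le\Delta^*/\varepsilon$. If $\varepsilon>1/n$, then $|Z|\le n^2$ except with probability at most $e^{-n/4}$. On that event $k=O(\ln n)$, and (5) bounds the error by $O(\Delta^*\ln\ln n/\varepsilon)$. The failure probabilities sum to $O(1/\ln n)$. ∎

The same run also estimates the number of components. The value $\tilde n-\mathcal A(G)$ is a function of $(\tilde n,Y)$, so releasing it costs no further privacy. Since $\Pr[|Z|>4\ln\ln n/\varepsilon]=1/\ln n$, it approximates $f_{\rm cc}(G)$ with the guarantee of Theorem 1.3.

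**Remark 3.5 (The number of nodes).** Step 1 of Algorithm 1 is needed only because node-neighbors have different values of $n$. The algorithm of [KRST23] sets its range of $\Delta$ and its failure probability directly from $n$, in effect treating $n$ as public. Under that convention we can take $k=\lceil\log_2n\rceil$. The proof then ends at (5), and the number of operations is polynomial in the worst case.

When $n$ is private, our number of operations depends on the length of one Laplace sample. Some dependence on the randomness is unavoidable once output digits are counted: privacy forces the output distribution to have the same support on all graphs, and accuracy on long paths makes that support unbounded.

## 4 Conclusion

The main theorem of [KRST23] follows from Kruskal's algorithm, a distance calculation, and the identity (4). We have not revisited that paper's separate results on down-sensitivity and on the optimality of the extension. We also chose the bound of $n^4$ rounds for ease of proof. It would be interesting to know whether the same accuracy can be reached with polylogarithmically many forest computations.
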